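# Sharp Misspecification Thresholds for Constant Regret in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much misspecification is compatible with constant regret in linear Markov decision processes (MDPs) of dimension $d$, horizon $H$ and suboptimality gap $\Delta$. A polynomial regret bound that is independent of the number of episodes is known when the misspecification level $\zeta$ is below $\tilde O(\Delta/(\sqrt dH^2))$. The standard lower-bound argument applies only above $\tilde\Omega(\Delta/(\sqrt dH))$. We show that, for $d\ge\mathrm{poly}(H)$, both quantities are sharp thresholds, and that ties between optimal actions decide which one applies. With unrestricted ties, every online learner has superpolynomial regret just above $\Delta/(\sqrt dH^2)$, although the problem is still easy with a generative model. With polynomially many optimal actions per state, a polynomial-time algorithm has constant regret up to $\Delta/(\sqrt dH)$, whatever the total number of actions. For larger $d$ we also determine the regret between the two thresholds. Its logarithm is of order $\min\{\log J,(\sqrt dH^2\zeta/\Delta)^{2/3}\}$ up to logarithmic factors, where $J$ bounds the number of optimal actions at a state.

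## 1 Introduction

A reinforcement learning (RL) algorithm has *constant regret* if, with high probability, its total regret over infinitely many episodes is finite. This is possible even under a wrong model, because an error smaller than the suboptimality gap does not change the best action. Zhang et al. (2024) proved such a guarantee for $\zeta$-approximate linear MDPs. Their algorithm, Cert-LSVI-UCB, has regret $\tilde O(d^3H^5/\Delta)$ when $\zeta\le\tilde O(\Delta/(\sqrt dH^2))$.

Two factors in this condition are understood. One factor $H$ converts an error in the transitions into an error in the values, and $\sqrt d$ is the cost of linear extrapolation (Du et al., 2020a; Lattimore et al., 2020). The second factor $H$ comes from adding up errors along a trajectory. A gap might be expected to prevent this accumulation, and with a generative model it does. We therefore ask:

> *Does a suboptimality gap stop model errors from accumulating in online reinforcement learning?*

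The answer depends on ties between optimal actions. Write
$$\kappa=\sqrt dH^2\zeta/\Delta,$$
so that the known guarantee covers $\kappa\le\tilde O(1)$. Our contributions are the following.

- **With many ties, errors accumulate.** Once $\kappa$ is polylogarithmically large, no learner has polynomial constant regret (Theorem 5.1 and Corollary 5.2). The tolerance of Cert-LSVI-UCB is therefore optimal in $d$, $H$ and $\Delta$ simultaneously. The same instances separate online learning from learning with a generative model.
- **With few ties, they do not.** If each state has polynomially many optimal actions, the polynomial-time algorithm List-LSVI-UCB has polynomial constant regret up to $\kappa=\tilde O(H)$ (Theorem 5.4). This tolerance is $H$ times larger than the previous one, and it is optimal (Proposition 5.5).
- **The regret between the thresholds.** With arbitrary ties, the optimal constant regret for $1\le\kappa\le\tilde O(H)$ is $\exp(\tilde\Theta(\kappa^{2/3}))$ (Theorem 5.6 and Corollary 5.7).

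Each statement needs $d$ to be large enough relative to $H$, as specified in Section 5.

**Notation.** We write $[n]=\{1,\dots,n\}$, $(x)_+=\max\{x,0\}$ and $\|x\|_U^2=x^\top Ux$. The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1_s$ is the point mass at $s$. The letters $c,C$ denote positive absolute constants. We set $\Lambda=\ln(dH/\Delta)$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\Lambda$. Other parameters are local to the algorithm or construction that defines them.

## 2 Related Work

| Optimal actions per state | Polynomial constant regret is possible if | It is impossible if |
|---|---|---|
| Unrestricted | $\zeta\le\tilde O(\Delta/(\sqrt dH^2))$ (Zhang et al., 2024) | $\zeta\ge\tilde\Omega(\Delta/(\sqrt dH^2))$ (**Corollary 5.2**) |
| $\mathrm{poly}(d)$ | $\zeta\le\tilde O(\Delta/(\sqrt dH))$ (**Theorem 5.4**) | $\zeta\ge\tilde\Omega(\Delta/(\sqrt dH))$ (Proposition 5.5, by a known argument) |

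*Table 1: Misspecification thresholds for $d\ge H^9$.*

**Gap-dependent and constant regret.** He et al. (2021) proved logarithmic regret for linear MDPs, and Zhang et al. (2026) improved the leading term to $\tilde O(d^2H^3/\Delta)$. Papini et al. (2021) obtained constant regret under a diversity condition on the features. These results assume $\zeta=0$. Zhang et al. (2023) studied the relation between $\zeta$ and $\Delta$ in linear bandits, and Zhang et al. (2024), the closest work to ours, treated MDPs. In tabular MDPs, Simchowitz and Jamieson (2019) used gaps to absorb small estimation errors, and Xu et al. (2021) showed that multiple optimal actions increase regret by a polynomial amount.

**Misspecified models.** Jin et al. (2020) introduced approximate linear MDPs. Without a gap, Zanette et al. (2020) and Vial et al. (2022) obtain a loss of $\tilde O(\sqrt dH^2\zeta)$ per episode. The lower bounds of Du et al. (2020a) and Lattimore et al. (2020) hide a good action among nearly orthogonal features, and we reuse that device. Amortila et al. (2024) avoid amplifying misspecification under coverability by comparing hypotheses only where they disagree. The tests in Section 4.3 adapt their idea.

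**Gaps and access to the environment.** If $Q^*$ is linear and has a gap, learning is easy with a generative model (Du et al., 2020a). It is also easy under deterministic transitions, even with approximation error (Du et al., 2020b). Wang et al. (2021) showed that it is hard online. From them we take the idea of making the informative last step exponentially hard to reach. Their transitions record the action played and so are far from low rank. Our main task is to keep a gap at every state when a state can store very little about the past.

## 3 Preliminaries

An episodic MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, rewards $r_h(s,a)\in[0,1]$ and transitions $\mathbb P_h(\cdot|s,a)$ for $h\in[H]$. We write $\mathbb B_hV=r_h+\mathbb P_hV$, so that $Q_h^*=\mathbb B_hV_{h+1}^*$, $V_h^*=\max_aQ_h^*$ and $V^*_{H+1}=0$.

In episode $k$, the initial state $s_1^k$ may depend arbitrarily on earlier episodes. The learner selects, possibly at random, a deterministic policy $\pi^k$ that may depend on the history within the episode. Its regret is
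$$\mathrm{Regret}(K)=\sum_{k\le K}\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

**Assumption 3.1** ($\zeta$-approximate linear MDP; Jin et al., 2020). There are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, unknown signed measures $\mu_h=(\mu_h^{(1)},\dots,\mu_h^{(d)})$ and unknown vectors $\theta_h$ such that, for all $h,s,a$,
$$\|\mathbb P_h(\cdot|s,a)-\langle\phi(s,a),\mu_h\rangle\|_1\le\zeta,\qquad |r_h(s,a)-\langle\phi(s,a),\theta_h\rangle|\le\zeta.$$
Moreover $\|\phi(s,a)\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\sum_i\|\mu_h^{(i)}\|_1^2\le d$.

We abbreviate $\phi_h^k=\phi(s_h^k,a_h^k)$. For bounded $V$, the vector $w_h[V]=\theta_h+\sum_sV(s)\mu_h(s)$ satisfies
$$\|w_h[V]\|\le(1+\|V\|_\infty)\sqrt d,\qquad |\mathbb B_hV-\langle w_h[V],\phi\rangle|\le(1+\|V\|_\infty)\zeta.\tag{3.1}$$

**Definition 3.2** (Gap and ties). Let $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. The MDP has *gap* $\Delta$ if every $\Delta_h(s,a)$ is either $0$ or at least $\Delta$. It has *at most $J$ ties* if every $(h,s)$ has at most $J$ actions with $\Delta_h(s,a)=0$. We take $\Delta\le1/2$ throughout.

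**Definition 3.3** (Minimax constant regret). Consider the $\zeta$-approximate linear MDPs with dimension $d$, horizon $H$, gap $\Delta$ and at most $J\le\infty$ ties. Let $R^*$ be the infimum of the numbers $R$ for which some learner achieves $\Pr[\sup_K\mathrm{Regret}(K)\le R]\ge0.9$ on all of them. The learner knows $\phi$ and all the parameters.

## 4 Proposed Algorithms

### 4.1 Main algorithm: List-LSVI-UCB

The algorithm keeps a list $\mathcal L$ of Markov policies. An action is *listed* at $(h,s)$ if some policy in $\mathcal L$ plays it there. Only unlisted actions receive a bonus for extrapolation error.

The inputs are $\Delta$, $J$, a confidence level $\delta\in(0,1)$ and an even integer $p\ge2$. For a sufficiently large absolute constant $C_0$, set
$$\epsilon=\frac{\Delta}{100},\quad B=2H\sqrt d,\quad L=3JdH,\quad \alpha=(32LdH^2)^{1/p},\quad \iota=100\ln\frac{\alpha dH}{\Delta},$$
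$$\xi=\frac{\epsilon}{15\sqrt\iota(\sqrt d+\alpha H)},\quad \omega=\epsilon\Big(\frac\xi B\Big)^p,\quad n=\Big\lceil C_0\Big(\frac{dH}\omega\Big)^3\ln\frac L\delta\Big\rceil,$$
$$\lambda=\frac{n\xi^2}{B^2},\quad\gamma=\sqrt{\frac{d\iota}n},\quad n'=\Big\lceil\frac{4BH}\epsilon\ln\frac{3LHn}\delta\Big\rceil.$$

**Algorithm 1 (List-LSVI-UCB).** Start with one arbitrary policy in $\mathcal L$ and empty index sets $\mathcal C_0,\dots,\mathcal C_H$. Repeat the following *round*.

1. Set $\hat V_{H+1}=\check V_{H+1}=0$. For $h=H,\dots,1$, let $U_h=\lambda I+\sum_{k\in\mathcal C_h}\phi_h^k(\phi_h^k)^\top$ and
$$\sigma_h(s,a)=\min\{1,(\|\phi(s,a)\|_{U_h^{-1}}/\gamma-1)_+\},$$
$$\Gamma_h(s,a)=\epsilon\,\mathbb 1[a\text{ is unlisted at }(h,s)]+3B\sigma_h(s,a).$$
Let $\hat w_h=\text{Moment-Fit}(h,\hat V_{h+1})$ and $\check w_h=\text{Moment-Fit}(h,\check V_{h+1})$. Define
$$\hat Q_h=\langle\hat w_h,\phi\rangle+\Gamma_h,\qquad\check Q_h=\langle\check w_h,\phi\rangle-\Gamma_h,$$
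both clipped to $[0,H-h+1]$. Let $\hat V_h,\check V_h$ be their maxima over actions, and let $\pi_h$ be greedy for $\hat Q_h$.

2. Play episodes with $\pi$. Call a state-action pair *uncertain* if $\sigma_h>0$, and *wide* if $\hat Q_h-\check Q_h>\Delta/2$. The round ends in one of two ways.
   - **(a)** Episode $k$ plays an uncertain pair, first at step $h$. At step $h+1$, if there is one, follow a uniformly random policy from $\mathcal L$. Finish the episode arbitrarily and add $k$ to $\mathcal C_h$.
   - **(b)** The round has had $n'$ episodes containing a wide pair and none containing an uncertain pair. Append $\pi$ to $\mathcal L$ and empty every $\mathcal C_h$.

Storing only uncertain samples follows Vial et al. (2022) and Zhang et al. (2023). Zhang et al. (2024) also compare an optimistic estimate with a pessimistic one.

### 4.2 Subroutine: Moment-Fit

Moment-Fit$(h,V)$ minimizes the convex function
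$$\Big\|\sum_{k\in\mathcal C_h\cup\mathcal C_{h-1}}\big(r_h^k+V(s_{h+1}^k)-\langle w,\phi_h^k\rangle-z_k\big)(\phi_h^k)^{\otimes(p-1)}\Big\|\tag{4.1}$$
over $\|w\|\le B$ and $|z_k|\le\xi$, to additive accuracy $\omega n$, and returns $w$. The variables $z_k$ represent the misspecification. Testing residuals against polynomials, as in low-degree multicalibration (Gopalan et al., 2022), lets us control the $p$-th moment of the error.

### 4.3 An algorithm for arbitrary ties: Block-UCB

Split $[H]$ into $M=\lceil H/T\rceil$ consecutive blocks of at most $T$ steps. Write $Q_w=\langle w,\phi\rangle$ and $V_w=\max_aQ_w$. Appendix C specifies $T$, an accuracy $\xi$, slacks $\beta,\beta_j$ and finite sets $\mathcal W\subseteq\mathcal U\subset\mathbb R^d$. Define
$$g_{w,u}(x)=\operatorname{sign}\langle w-u,x\rangle\cdot\mathbb 1[|\langle w-u,x\rangle|>5\xi].$$
We say that $w$ *fits* targets $(y^i)_{i<k}$ at step $h$ with slack $\beta'$ if
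$$\sum_{i<k}g_{w,u}(\phi_h^i)\big(\langle w,\phi_h^i\rangle-y^i\big)\le3\xi\sum_{i<k}|g_{w,u}(\phi_h^i)|+\beta'\quad\text{for all }u\in\mathcal U.\tag{4.2}$$

**Algorithm 2 (Block-UCB).** In episode $k$:

1. For each block $j$, let $\mathcal F_j$ be the set of tuples $f=(f_h)_{h\in\text{block }j}$ of elements of $\mathcal W$ with two properties. At the last step $h$ of the block, $f_h$ fits the returns $\sum_{t\ge h}r_t^i$ with slack $\beta_j$. At every other step, $f_h$ fits $r_h^i+V_{f_{h+1}}(s_{h+1}^i)$ with slack $\beta$.
2. At a step $h$ of block $j$, unless committed, choose $(f,a)\in\mathcal F_j\times\mathcal A$ maximizing $Q_{f_h}(s_h^k,a)$ and play $a$. If $\mathcal F_j$ is empty, act arbitrarily.
3. If some $f'\in\mathcal F_j$ has $Q_{f_h}(s_h^k,a)-Q_{f_h'}(s_h^k,a)>\Delta/2$, then *commit*: act greedily for $f$ until the block ends.

The algorithm combines global optimism (Zanette et al., 2020) with regression on observed returns (Du et al., 2019).

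## 5 Constant Regret Guarantees and Lower Bounds

**Theorem 5.1.** Let $m,b,M$ be positive integers, $N=H2^M$ and $K_0=\lfloor2^M/8\rfloor$. Suppose
$$H\ge\max\{4M,300m\},\quad\sum_{i=0}^b\binom mi\ge H,\quad d\ge8H(400m^2\ln N)^{b+1},\quad\kappa\ge40000\,mM\sqrt{\ln N}.$$
Then there are an exactly linear MDP $\mathcal M_0$ and $N$ $\zeta$-approximate linear MDPs $\mathcal M_z$, all with gap $\Delta$ and $N+1$ actions. They share their features, rewards and fixed initial state. For every learner there is a $z$ such that:

(a) On $\mathcal M_z$, with probability at least $3/4$, each of the first $K_0$ episodes has regret at least $\Delta$.

(b) If $\sup_K\mathrm{Regret}(K)\le\Delta K_0$ on $\mathcal M_0$ with probability at least $1/2$, then on $\mathcal M_z$, with probability at least $1/4$, $\mathrm{Regret}(K)\ge\Delta(K-K_0)$ for all $K$.

**Corollary 5.2.** Let $J=\infty$, $d\ge\max\{C,H^9\}$ and $H\ge C\ln^2d$. If $\zeta\ge C\Delta\ln^5d/(\sqrt dH^2)$, then $R^*\ge\Delta\,d^{\,c\ln d}$.

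**Remark 5.3.** With a generative model, polynomially many samples suffice whenever $\kappa\le cH$. Indeed, if the policy is optimal after step $h$, rollouts from an optimal design estimate $Q_h^*$ uniformly to within $O(\sqrt dH\zeta)+\Delta/4<\Delta/2$. The greedy policy is then optimal at step $h$ too (Du et al., 2020a; Lattimore et al., 2020). The lower bound is thus specific to online learning.

Part (b) also limits adaptivity. On the instances of Corollary 5.2 with $\Delta=1/2$, a learner that does not know $\zeta$ and has polynomial constant regret at $\zeta=0$ suffers linear regret forever with constant probability. This applies to Cert-LSVI-UCB.

**Theorem 5.4.** Under Assumption 3.1, suppose the MDP has gap $\Delta$ and at most $J$ ties. Let $p\ge2$ be even, $\alpha=(96Jd^2H^3)^{1/p}$ and $\iota=100\ln(\alpha dH/\Delta)$. If
$$\zeta\le\frac{\Delta}{3000\sqrt\iota\,H(\sqrt d+\alpha H)},$$
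then, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\sup_K\mathrm{Regret}(K)\le J^C(dH/\Delta)^{Cp}\ln^2(2/\delta).$$
On the same event, its running time per episode is polynomial in this bound and $|\mathcal A|$.

For example, if $d\ge H^3$ and $J\le d$, then $p=24$ gives $\alpha H\le2\sqrt d$. The regret and running time are then polynomial, and the condition becomes $\zeta\le c\Delta/(\sqrt{d\Lambda}\,H)$. More generally, a constant $p$ suffices if $d\ge H^{2+\Omega(1)}$ and $J\le d^{O(1)}$. The argument of Du et al. (2020a) and Lattimore et al. (2020) shows that this tolerance is optimal.

**Proposition 5.5.** If $d\ge24$ and $H\ge2$, then $R^*\ge\Delta\lfloor\frac12\exp((\kappa/(32H))^2)\rfloor$, even for $J=1$.

Our last results describe the range between the two thresholds.

**Theorem 5.6.** Under Assumption 3.1, suppose the MDP has gap $\Delta$, $d\ge H$ and $\kappa\le cH/\sqrt\Lambda$. With probability at least $1-\delta$, Algorithm 2 satisfies
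$$\sup_K\mathrm{Regret}(K)\le\exp\big(C\Lambda(1+\Lambda^{1/3}\kappa^{2/3})\big)\ln(2/\delta).$$

**Corollary 5.7.** If $H\ge2$, $\ln d\ge C\ln^2H$ and $\kappa\le cH/\sqrt\Lambda$, then
$$c\min\{\ln J,(\kappa/\ln H)^{2/3}\}-C\Lambda\ \le\ \ln(1+R^*)\ \le\ C\Lambda^2\big(1+\min\{\ln J,\kappa^{2/3}\}\big).$$

## 6 Technical Challenges and Highlight of Proof Techniques

### 6.1 Challenge 1. Accumulating hidden errors while keeping a gap

Misspecification can hide an advantage of about $\sqrt dH\zeta$ on one secret action $z$. This is much smaller than $\Delta$, so many such advantages must add up. The MDP should therefore reward repeating the same action, which requires it to remember that action. A low-rank MDP can remember only a short hash of it. Hash collisions then create small differences between the values of wrong actions, and these destroy the gap.

**Our approach: hashes arranged as a counter.** The state holds a few hashes of the last action in numbered slots. An action is penalized according to the highest slot that it contradicts. Slots are refreshed like the bits of a binary counter, a schedule reminiscent of checkpointing (Griewank, 1992).

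If $z$ contradicts a slot that is being kept, the new hash is irrelevant, and every action consistent with the state ties *exactly* with $z$. Otherwise, a wrong action contradicts either a kept slot or, most likely, $z$ in the new slot. Either penalty outweighs all the erased ones, which gives a full gap. A counter with $m$ bits sustains this for $2^m$ steps while its penalties grow only by a factor $m$.

### 6.2 Challenge 2. Preventing accumulation when ties are few

Optimism needs a bonus of order $\sqrt dH\zeta$ at each step, and these bonuses add up to more than $\Delta$.

**Our approach: listing the optimal actions.** A bonus collected on a suboptimal action is cancelled by that action's gap. Accumulation therefore requires many bonuses on *optimal* actions, and appending the current policy to $\mathcal L$ removes those bonuses. Up to mass $\zeta$, all next-state distributions are dominated by one measure of mass $d$, a form of coverability (Xie et al., 2023). Hence $O(JdH)$ policies suffice. On so short a list, Moment-Fit makes the expected error $O(\Delta/H)$ per step.

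### 6.3 Challenge 3. Identifying the exponent

With about $e^p$ episodes, the extrapolation factor falls from $\sqrt d$ to $\sqrt{d/p}$. Errors then need about $H\sqrt p/\kappa$ steps to reach $\Delta$.

**Our approach: resetting the error in each block.** Observed returns reset the error at the end of each of the $\kappa/\sqrt p$ blocks, and each reset multiplies the regret by a polynomial. Minimizing $p+\kappa/\sqrt p$ gives $\kappa^{2/3}$. The lower bound balances the same two costs.

## 7 Conclusions and Limitations

For $d\ge\mathrm{poly}(H)$, the threshold for polynomial constant regret is $\tilde\Theta(\Delta/(\sqrt dH^2))$ in general and $\tilde\Theta(\Delta/(\sqrt dH))$ when ties are polynomially bounded.

**Limitations.** Corollary 5.2 needs $d\ge H^9$, and Corollary 5.7 needs $d$ quasi-polynomial in $H$. The threshold for few ties remains open when $d\ll H^2$. The polynomials in our upper bounds have large degree, so Cert-LSVI-UCB has the better regret within its own range. Unlike that algorithm, ours take problem parameters as input and use policies that depend on the history within an episode. Block-UCB is not computationally efficient.

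## A Proof of the Lower Bounds

### A.1 The hard instances

Set
$$T=\lfloor H/(4M)\rfloor,\qquad n=MT,\qquad\lambda=25\Delta/H,\qquad\epsilon=8\lambda(m+2)/T.$$
The hypotheses of Theorem 5.1 give $\epsilon T\le1$ and $\epsilon\le4800mM\Delta/H^2$.

**Actions.** Let $q=8m$ and $\ell=\lceil6q\ln N\rceil$, so that $q\ell\le400m^2\ln N$. Two uniformly random words in $[q]^\ell$ agree in at least $2\ell/q$ positions with probability at most $e^{-\ell/(3q)}\le N^{-2}$. Hence there are $N$ *codewords*, any two of which agree in at most a fraction $1/(4m)$ of the positions. The actions are these codewords and one further action, *exit*.

**Schedule.** Consider the subsets of $[m+1]$ that contain $m+1$ and at most $b$ other elements, ordered by $\sum_{j\in I}2^j$. There are at least $H\ge T$ of them. Let $I_1,\dots,I_T$ be the first $T$, repeat them periodically up to $I_n$, and put $I_0=\emptyset$. For each $t<n$ there is a *slot* $j_{t+1}$ such that
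$$I_{t+1}=\{j\in I_t:j>j_{t+1}\}\cup\{j_{t+1}\}.$$
If $T\mid t$, take $j_{t+1}=m+1$. Otherwise take the largest element on which $I_t$ and $I_{t+1}$ differ, which is at most $m$ and is not in $I_t$. The right side is then an admissible subset of $I_{t+1}$ that comes after $I_t$, so it equals $I_{t+1}$.

We call $j\in I_t$ *kept* if $j>j_{t+1}$ and *erased* otherwise.

**States.** There are two absorbing states, $\top$ and $\bot$. The other states are *records* $s=(t,(i_j,y_j)_{j\in I_t})$, where $t\in\{0,\dots,n\}$ is the *clock*, $i_j\in[\ell]$, and some codeword $a$ has $a(i_j)=y_j$ for all $j$. The initial state is the record of clock $0$. Each clock has at most $S=(400m^2\ln N)^{b+1}$ records.

**Penalties.** For $j\in I_t$, let $\tau_t(j)$ be the largest $\tau\le n-t$ with $j_{t+1},\dots,j_{t+\tau}<j$. Give the slot the weight $\rho_t(j)=\lambda j+\epsilon\tau_t(j)$. The weights increase with $j$ and lie in $[\lambda,9/8]$. Moreover,
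$$\rho_t(j)=\rho_{t+1}(j)+\epsilon\ \text{ if $j$ is kept},\qquad\rho_t(j)=\lambda j\ \text{ if $j$ is erased}.\tag{A.1}$$
For a record $s$ and a codeword $a$, let
$$\rho(s,a)=\max\{\rho_t(j):j\in I_t,\ a(i_j)\ne y_j\},\qquad\max\emptyset=0.$$

**Transitions.** There is one MDP $\mathcal M_z$ for each codeword $z$, in addition to $\mathcal M_0$. A record of clock $t$ is *active* at step $t+1$. At any other step it moves to $\bot$. From an active record with $t<n$, a codeword $a$ has the following effect.

1. With probability $1-e^{-\rho(s,a)}$, move to $\bot$.
2. Otherwise, with probability $1-e^{-\epsilon}$, move to $\top$ if the MDP is $\mathcal M_a$, and to $\bot$ if it is not.
3. Otherwise, if $T\mid t$, move to $\top$ with probability $1/2$.
4. Otherwise, move to a record of clock $t+1$. The kept slots retain their indices, and slot $j_{t+1}$ receives a uniformly random index. Every symbol is set to $y_j=a(i_j)$.

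From the initial state, exit moves to $\top$ with probability $e^{-\lambda}$ and to $\bot$ otherwise. From clocks $1,\dots,n-1$ it moves to $\bot$. From an active record of clock $n$, every action moves to $\top$ with probability $e^{-\rho(s,z)}$ in $\mathcal M_z$ and with probability $1$ in $\mathcal M_0$, and to $\bot$ otherwise.

**Rewards.** The reward is $1$ in $\top$ at steps $h\ge n+2$ and $0$ elsewhere. The value of an active record is therefore $G=H-n-1\ge H/2$ times the probability of reaching $\top$.

### A.2 The suboptimality gap

**Lemma A.1.** All these MDPs have gap $\Delta$. At the initial state, the unique optimal action is $z$ in $\mathcal M_z$ and exit in $\mathcal M_0$.

*Proof.* All actions tie at absorbing states, inactive records and records of clock $n$. It remains to consider active records of clock $t<n$.

In $\mathcal M_z$ we show by backward induction that $V^*(s)=Ge^{-\rho(s,z)}$. This holds at clock $n$. Playing $z$ achieves this value, because the next record has penalty $0$ for $z$. Let $\varrho(a)=Q^*(s,a)/Q^*(s,z)$. It suffices to show that
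$$\varrho(a)=1\quad\text{or}\quad\varrho(a)\le e^{-\lambda/2},$$
since a nonzero gap is then at least $(H/2)e^{-9/8}\lambda/4\ge\Delta$. For exit this is immediate. Let $a\ne z$ be a codeword and let $s'$ be the record produced in item 4.

*Case 1: $a$ and $z$ differ at the index of some kept slot.* Then $T\nmid t$. Let $j$ be the highest such slot. Whatever the new index is, $\rho(s',z)=\rho_{t+1}(j)$. By (A.1),
$$\varrho(a)=\exp\big(\rho(s,z)-\rho(s,a)-\rho_t(j)\big).$$
If $z$ contradicts $s$ in a slot above $j$, then $\rho(s,a)=\rho(s,z)$, so $\varrho(a)\le e^{-\lambda}$. Otherwise $\rho(s,z)\le\rho_t(j)$, and there are two possibilities. If $\rho(s,a)>0$, then again $\varrho(a)\le e^{-\lambda}$. If $\rho(s,a)=0$, the symbols of $s$ are those of $a$, so $\rho(s,z)=\rho_t(j)$ and $\varrho(a)=1$.

In the remaining cases, $a$ and $z$ agree at all kept indices. Then $\rho(s,z)-\rho(s,a)$ is at most the largest erased weight, or at most $0$ if nothing is erased. The new index separates $a$ from $z$ with probability at least $1-1/(4m)$.

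*Case 2: $T\nmid t$.* Let $j=j_{t+1}\le m$. The erased weights are at most $\lambda(j-1)$ and the new weight is at least $\lambda j$. Since $\lambda j\le1$,
$$\varrho(a)\le e^{\lambda(j-1)}\Big(e^{-\lambda j}+\frac{1-e^{-\lambda j}}{4m}\Big)=e^{-\lambda}\Big(1+\frac{e^{\lambda j}-1}{4m}\Big)\le e^{-\lambda}\Big(1+\frac\lambda2\Big)\le e^{-\lambda/2}.$$

*Case 3: $T\mid t$.* The erased weights are at most $\lambda(m+1)$ and the new weight is at least $\epsilon(T-1)$. Taking item 3 into account,
$$\varrho(a)\le e^{\lambda(m+1)}e^{-\epsilon}\Big(1-\tfrac38(1-e^{-\epsilon(T-1)})\Big)\le e^{\lambda(m+1)}\Big(1-\tfrac38(1-e^{-\epsilon T})\Big).$$
Since $\epsilon T\le1$, this is at most $e^{\lambda(m+1)-\epsilon T/8}=e^{-\lambda}$. This case includes the initial state.

In $\mathcal M_0$, define $u_n=1$, and put $u_t=e^{-\epsilon}(1+u_{t+1})/2$ if $T\mid t$ and $u_t=e^{-\epsilon}u_{t+1}$ otherwise. Every record has a codeword of penalty $0$. By induction, a codeword $a$ therefore has value $Gu_te^{-\rho(s,a)}$. We have
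$$u_t\ge\tfrac12e^{-\epsilon T}\ge\tfrac1{2e},\qquad u_0\le\tfrac12(1+e^{-\epsilon T})\le e^{-2\lambda}.$$
So exit is the unique optimal action at the initial state, and every nonzero gap is at least $(H/2)(2e)^{-1}(1-e^{-\lambda})\ge\Delta$. ∎

### A.3 Approximate linearity

**Lemma A.2.** For a common feature map, $\mathcal M_0$ satisfies Assumption 3.1 with error $0$, and each $\mathcal M_z$ satisfies it with error $\zeta$.

*Proof.* The first block of features has one coordinate for each absorbing state and each record of clock $n$. It also has a coordinate $(t,s')$ for each $t<n$ and each $s'$ that is absorbing or has clock $t+1$. These number at most $HS\le d/8$.

If $s$ is absorbing or has clock $n$, let $\psi(s,a)$ be its basis vector. If $s$ has clock $t<n$, let $\psi(s,a)$ be its next-state distribution in $\mathcal M_0$ when active, written in the coordinates $(t,\cdot)$.

By Lemma E.1, choose unit vectors $x_{t,a}\in\mathbb R^{\lceil d/2\rceil}$, for $t<n$ and codewords $a$, whose pairwise inner products are at most $4\sqrt{\ln N/d}$ in absolute value. Let
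$$\phi(s,a)=\tfrac12\big(\psi(s,a),\ e^{-\rho(s,a)}x_{t,a}\big).$$
The second block is zero where it is undefined, and we pad with zeros to dimension $d$.

Define $\mu_h$ as follows.

- Coordinate $(t,s')$ carries $2\cdot\mathbf 1_{s'}$ if $h=t+1$, and $2\cdot\mathbf 1_\bot$ otherwise.
- The coordinate of a state $s$ carries $2\mathbb P_h(\cdot|s)$, which does not depend on the action.
- The second block carries $2(1-e^{-\epsilon})x_{h-1,z}(\mathbf 1_\top-\mathbf 1_\bot)$ in $\mathcal M_z$ for $h\le n$, and zero otherwise.

Then $\sum_i\|\mu_h^{(i)}\|_1^2\le d/2+16\le d$, and the rewards are exactly linear. The first block reproduces every transition except the extra mass that item 2 sends to $\top$ when $a=z$. The second block supplies that mass exactly when $(t,a)=(h-1,z)$. Elsewhere it causes an $\ell_1$ error of at most
$$8\epsilon\sqrt{\ln N/d}\le\frac{38400\,mM\sqrt{\ln N}\,\Delta}{\sqrt dH^2}\le\zeta.\qquad∎$$

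### A.4 Proof of Theorem 5.1

Call an episode a *probe* if its first action is a codeword. We can couple the runs on $\mathcal M_0$ and $\mathcal M_z$ so that they agree until the learner plays $z$ at a record or reaches clock $n$. Both can happen only in a probe. Let $E_z$ be the event that neither happens in the first $K_0$ probes on $\mathcal M_0$.

These probes play at most $K_0H$ actions. By item 3, each reaches clock $n$ with conditional probability at most $2^{-M}$. Averaging over $z$, some $z$ satisfies
$$\Pr[E_z^c]\le K_0(H/N+2^{-M})\le1/4.$$
On $E_z$, none of the first $K_0$ episodes on $\mathcal M_z$ starts with $z$. Lemma A.1 gives (a).

On $\mathcal M_0$, every probe costs at least $\Delta$. Under the hypothesis of (b), with probability at least $1/4$, the event $E_z$ holds and there are at most $K_0$ probes in total. The two runs then agree forever. All other episodes start with exit, which costs at least $\Delta$ on $\mathcal M_z$. ∎

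### A.5 Proof of Proposition 5.5

Let $N=\lfloor\exp((\kappa/(32H))^2)\rfloor$. We may assume $N\ge2$. Use the states $\top,\bot$ and the actions $[N]$, and put $\epsilon=2\Delta/(H-1)$. At step 1 there is no reward, and from either state action $a$ moves to $\top$ with probability $\epsilon\mathbb 1[a=z]$ and to $\bot$ otherwise. Afterwards the state is fixed and the reward is $(\mathbb 1[s=\top]+\mathbb 1[a=1])/2$. Optimal actions are unique and the gap is $\Delta$.

Take $\phi(s,a)=\frac12(\mathbf 1_s,\mathbb 1[a=1],x_a)$ with $x_a$ from Lemma E.1. Replacing $\mathbb 1[a=z]$ by $\langle x_a,x_z\rangle$ makes the model linear, with error at most $8\epsilon\sqrt{\ln N/d}\le\zeta$. The norm bounds hold because $d\ge24$. The observations do not depend on $z$ until $z$ is played at step 1. So for some $z$, the first $\lfloor N/2\rfloor$ episodes all miss it with probability at least $1/2$. ∎

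## B Constant Regret Guarantee for List-LSVI-UCB

We use the parameters of Section 4.1. The hypothesis of Theorem 5.4 says that $2H\zeta\le\xi$. An *epoch* is a maximal period during which $\mathcal L$ is unchanged. We analyze the first $L$ epochs, in which $|\mathcal L|\le L$, and then show that there are no more.

We always have $|\mathcal C_h|<n$. Indeed, $\lambda\ge1$, and each stored feature had $\|\phi\|_{U_h^{-1}}>\gamma$ when it was added. If there were $n$ of them, Lemma E.2 would give $d\iota=n\gamma^2\le2d\ln(1+B^2/\xi^2)$. This contradicts the choice of $\iota$, since $B/\xi\le6000\sqrt\iota\,\alpha dH^2/\Delta$. Consequently, an epoch has at most $Hn$ rounds.

### B.1 Concentration

For $\|v\|\le2B$, let
$$G_v(s,a)=\min\{\epsilon,(|\langle v,\phi(s,a)\rangle|-\epsilon/H)_+\}.$$
At step $h$, let $\bar G_v(s)$ and $F_v(s)$ be the average and the maximum of $G_v(s,\pi_h'(s))$ over $\pi'\in\mathcal L$. Thus $F_v\le L\bar G_v$.

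**Lemma B.1.** With probability at least $1-\delta/3$, in every round of the first $L$ epochs and for all $h$, $V\in\{\hat V_{h+1},\check V_{h+1}\}$ and $\|v\|\le2B$,
$$\Big\|\sum_{k\in\mathcal C_h\cup\mathcal C_{h-1}}\big(V(s_{h+1}^k)-\mathbb P_hV(s_h^k,a_h^k)\big)(\phi_h^k)^{\otimes(p-1)}\Big\|\le\omega n,\tag{B.1}$$
$$\sum_{k\in\mathcal C_{h-1}}\big(\mathbb P_{h-1}\bar G_v(s_{h-1}^k,a_{h-1}^k)-G_v(s_h^k,a_h^k)\big)\le\omega n.\tag{B.2}$$

*Proof.* Condition on the start of an epoch, which fixes $\mathcal L$. The possible value functions are parametrized by a sign, a vector $w$ with $\|w\|\le B$, and the matrix $U_{h+1}^{-1/2}$, whose operator norm is at most $1$. They are $1$-Lipschitz in $w$ and $3B/\gamma$-Lipschitz in the matrix. The functions $G_v$ are $1$-Lipschitz in $v$. Both classes therefore have $\omega/8$-nets in the supremum norm of size $\exp(Cd^2\ln(ndH/\omega))$.

Whether a term is included in a sum is decided before its randomness is drawn. For a fixed net element, each sum is thus a martingale with at most $2n$ increments of norm at most $H$. By Lemma E.3, it ever exceeds $\omega n/2$ with probability at most $2\exp(-\omega^2n/(16H^2))$. Passing to the net costs at most another $\omega n/2$. A union bound over epochs, steps and net elements finishes the proof when $C_0$ is large enough. ∎

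Call a round *good* if (B.1) and (B.2) hold at its start.

### B.2 Estimation error

**Lemma B.2.** In a good round there are functions $e_h:\mathcal S\to[0,4\epsilon]$, with $e_{H+1}=0$, such that for $(w,V)\in\{(\hat w_h,\hat V_{h+1}),(\check w_h,\check V_{h+1})\}$,
$$|\langle w,\phi\rangle-\mathbb B_hV|\le\Gamma_h-B\sigma_h+e_h,\qquad\mathbb P_he_{h+1}\le4\epsilon/H+4\epsilon\sigma_h.$$

*Proof.* Let $v=w-w_h[V]$, so that $\|v\|\le2B$. Write $t_k=\langle v,\phi_h^k\rangle$ for $k\in\mathcal C_h\cup\mathcal C_{h-1}$.

*Moment bound.* By (3.1) and (B.1), the vector $w_h[V]$, with $z_k$ equal to its approximation errors, is feasible for (4.1) and has value at most $\omega n$. The returned solution therefore has value at most $2\omega n$. Subtracting the two tensors and pairing with $v^{\otimes(p-1)}$ gives
$$\sum_kt_k^p\le2\xi\sum_k|t_k|^{p-1}+3\omega n(2B)^{p-1}.$$
We have $2\xi|t|^{p-1}\le\frac12t^p+\frac12(4\xi)^p$ and $6\omega(2B)^{p-1}\le(4\xi)^p$. Hence
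$$\sum_kt_k^p\le3n(4\xi)^p\le n(7\xi)^p.\tag{B.3}$$

*Pointwise bound.* By Hölder's inequality, $\|v\|_{U_h}^2\le4\lambda B^2+49n\xi^2=53n\xi^2$. If $\sigma_h(s,a)<1$, then $\|\phi(s,a)\|_{U_h^{-1}}<2\gamma$, and so
$$|\langle v,\phi(s,a)\rangle|\le15\sqrt{d\iota}\,\xi\le\epsilon.\tag{B.4}$$

*Listed actions.* Let $h\ge2$. We have $G_v\le\epsilon(H\langle v,\phi\rangle/\epsilon)^p$. Both $(7H\xi/\epsilon)^p$ and $\omega/\epsilon$ are at most $1/(\alpha^p\iota)$. So (B.2) and (B.3) give
$$\sum_{k\in\mathcal C_{h-1}}\mathbb P_{h-1}F_v(s_{h-1}^k,a_{h-1}^k)\le\frac{2L\epsilon n}{\alpha^p\iota}=\frac{\epsilon n}{16d\iota H^2}.$$
The vector $u=\sum_sF_v(s)\mu_{h-1}(s)$ satisfies $\|u\|\le\epsilon\sqrt d$ and $|\langle u,\phi\rangle-\mathbb P_{h-1}F_v|\le\epsilon\zeta$. Since $0\le F_v\le\epsilon$,
$$\|u\|_{U_{h-1}}\le\epsilon\sqrt{\lambda d}+\epsilon\zeta\sqrt n+\frac{\epsilon\sqrt n}{4\sqrt{d\iota}H}\le\frac{\epsilon\sqrt n}H\Big(\xi+\frac1{4\sqrt{d\iota}}\Big).$$
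Wherever $\sigma_{h-1}<1$, it follows that
$$\mathbb P_{h-1}F_v\le\epsilon\zeta+2\gamma\|u\|_{U_{h-1}}\le\epsilon/H.\tag{B.5}$$

Now let $e_h=F_{\hat v}+F_{\check v}+2\epsilon/H$, where $\hat v,\check v$ are the two choices of $v$. The second claim follows from (B.5) where $\sigma_h<1$, and from $e_{h+1}\le4\epsilon$ elsewhere.

For the first claim, the error is at most $|\langle v,\phi\rangle|+\epsilon/H$, since $\xi\le\epsilon/H$. If $\sigma_h=1$, use $|\langle v,\phi\rangle|\le2B$. Otherwise use (B.4), which suffices for an unlisted action and gives $|\langle v,\phi\rangle|\le\epsilon/H+F_v$ for a listed one. ∎

**Lemma B.3.** In a good round, $\hat Q_h\ge Q_h^*-8\epsilon$ and $\check Q_h\le Q_h^*+8\epsilon$. If $(s,\pi_h(s))$ is not wide, then $\pi_h(s)$ is optimal.

*Proof.* Before clipping, $\hat Q_h\ge\mathbb B_h\hat V_{h+1}+B\sigma_h-e_h$. The term $B\sigma_h$ covers the term $4\epsilon\sigma_h$ in Lemma B.2. Backward induction therefore gives
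$$\hat Q_h\ge Q_h^*-e_h-4\epsilon(H-h)/H,$$
and clipping preserves this inequality. The bound for $\check Q_h$ is symmetric. At a greedy pair that is not wide,
$$Q_h^*\ge\hat Q_h-\Delta/2-8\epsilon\ge V_h^*-\Delta/2-16\epsilon>V_h^*-\Delta.\qquad∎$$

### B.3 From wide pairs to progress

For $t\ge2$, let $\nu_t=\sum_i|\mu_{t-1}^{(i)}|$. This measure has mass at most $d$, and $\mathbb P_{t-1}(X|s,a)\le\nu_t(X)+\zeta$ for every $X\subseteq\mathcal S$. Define
$$\Phi=\sum_{t=2}^H\sum_s\nu_t(s)\cdot\#\{\text{listed optimal actions at }(t,s)\}\le JdH.$$

**Lemma B.4.** Suppose $(s,\pi_h(s))$ is wide in a good round. Then at least one of the following holds.

1. Following $\pi$ from $(h,s)$ plays an uncertain pair with probability at least $\epsilon/(4BH)$.
2. Appending $\pi$ to $\mathcal L$ increases $\Phi$ by at least $1/2$.

*Proof.* Let $D_t=2\hat Q_t-\check Q_t-Q_t^*$. By Lemma B.3, $D_h(s,\pi_h(s))\ge\Delta/2-8\epsilon=42\epsilon$. Lemma B.2 gives
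$$D_t\le6\Gamma_t+3e_t+\mathbb P_t(2\hat V_{t+1}-\check V_{t+1}-V_{t+1}^*).$$
At the action chosen by $\pi_{t+1}$, the function in parentheses is at most $D_{t+1}-\Delta_{t+1}$. Taking expectations along $\pi$,
$$42\epsilon\le\mathbb E\sum_{t\ge h}(6\Gamma_t+3e_t)-\mathbb E\sum_{t>h}\Delta_t.$$
Lemma B.2 also gives $\mathbb E\sum_te_t\le8\epsilon+4\epsilon\,\mathbb E\sum_t\sigma_t$. An unlisted action contributes $6\epsilon$ to $6\Gamma_t$. If $t>h$ and the action is suboptimal, its gap cancels this contribution.

Let $X_t$ be the set of states at which $\pi_t$ is optimal and unlisted. We obtain
$$12\epsilon\le6\epsilon\sum_{t>h}\Pr[s_t\in X_t]+19B\,\mathbb E\sum_{t\ge h}\sigma_t.$$
If the first alternative fails, the last term is less than $6\epsilon$. Then $\sum_{t>h}\nu_t(X_t)\ge1-H\zeta\ge1/2$, which is the second alternative. ∎

### B.4 Proof of Theorem 5.4

Consider a good round in which appending $\pi$ would increase $\Phi$ by less than $1/2$. By Lemma B.4, an episode that reaches a wide pair ends the round through 2(a) with conditional probability at least $\epsilon/(4BH)$. The round therefore ends through 2(b) with probability at most $\delta/(3LHn)$.

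The first $L$ epochs contain at most $LHn$ rounds. With probability at least $1-2\delta/3$, all of them are good and every appended policy increases $\Phi$ by at least $1/2$. Then at most $2JdH<L$ policies are appended, so there are no further epochs.

By Lemma B.3, an episode with no wide or uncertain pair plays only optimal actions. Each round contains at most $n'$ other episodes. Hence the gaps of all actions ever played sum to at most $H^2\cdot LHn\cdot n'$. Lemma E.5, applied with $\delta/3$, gives the regret bound.

For the running time, (4.1) is a convex program in at most $d+2n$ variables. Each listed policy is determined by its stored vectors and matrices and by the earlier policies. The list can therefore be evaluated at a state, in order, in time $O(L|\mathcal A|d^2)$. ∎

## C Constant Regret Guarantee for Block-UCB

### C.1 Parameters

Let $\iota=\lceil100\log_2(dH/\Delta)\rceil$ and $\bar\kappa=\max\{1,4000\sqrt\iota\,\kappa\}$. The hypothesis of Theorem 5.6 gives $\bar\kappa\le H$. Write $A_q=\sqrt{11d\iota/q}$, and set
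$$p=\lceil\bar\kappa^{2/3}\rceil\le d,\qquad T=\min\{H,\lfloor H\sqrt p/\bar\kappa\rfloor\},\qquad\xi=\frac\Delta{100(A_1+TA_p)}.$$
Then $M\le1+2\bar\kappa^{2/3}$. Since $A_1+TA_p\le2HA_1/\bar\kappa$, we also have $6H\zeta\le\xi$.

Let $\mathcal U$ be a $\xi/2$-net of the ball of radius $3H\sqrt d$ with $\ln|\mathcal U|\le d\iota$. Let $\mathcal W=\{w\in\mathcal U:\|Q_w\|_\infty\le2H\}$. For $\|V\|_\infty\le2H$, let $u_h[V]$ be a net point nearest to $w_h[V]$. By (3.1),
$$|\mathbb B_hV-Q_{u_h[V]}|\le\xi.$$
In particular, $w_h^*=u_h[V_{h+1}^*]$ lies in $\mathcal W$. The slacks are
$$\beta=\frac{2H^3}\xi\ln\frac{12H|\mathcal U|^3}\delta,\qquad\beta_j=\beta A_p^{2p}\Pi^{M-j}\quad(0\le j\le M),\qquad\Pi=1+\frac{230H^4A_1^2}{\Delta\xi}.$$

### C.2 Counting large extrapolation errors

The next lemma combines the elliptical potential argument with tensor powers, as used by Alon (2009).

**Lemma C.1.** Let $q\in[d]$ and $\beta'\ge\xi$. Suppose $\|x_k\|\le1$, $\|v_k\|\le6H\sqrt d$ and
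$$\sum_{i<k}(|\langle v_k,x_i\rangle|-5\xi)_+\le2\beta'\quad\text{for every }k.\tag{C.1}$$
Then at most $3(\beta'/\xi)A_q^{2q}$ indices satisfy $|\langle v_k,x_k\rangle|>6\xi A_q$.

*Proof.* Keep only these indices and divide each $v_k$ by $6\xi$. Then $\|v_k\|\le R:=H\sqrt d/\xi$, and the choice of $\iota$ gives $\iota\ge4\log_2R+4$. By (C.1), each $k$ has at most $2\beta'/\xi$ earlier indices $i$ with $|\langle v_k,x_i\rangle|>1$. Greedy coloring splits the indices into at most $3\beta'/\xi$ classes containing no such pair.

Let $D=\binom{d+q-1}q$ and $n_0=Dq\iota\le(4ed\iota/q)^q\le A_q^{2q}$. Suppose a class has $n_0$ elements, and renumber them $1,\dots,n_0$. In the $D$-dimensional space of symmetric tensors, put
$$X_k=x_k^{\otimes q},\qquad\Sigma_k=R^{-2q}I+\sum_{i<k}X_iX_i^\top.$$
Then $\|v_k^{\otimes q}\|_{\Sigma_k}^2\le k\le n_0$. By Cauchy–Schwarz, $\|X_k\|_{\Sigma_k^{-1}}^2\ge A_q^{2q}/n_0\ge1$. Each update therefore at least doubles the determinant, and
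$$2^{n_0}\le(1+n_0R^{2q}/D)^D,\quad\text{that is,}\quad 2^{q\iota}\le1+q\iota R^{2q}.$$
This is impossible, because $2^{q\iota/2}\ge\max\{4R^{2q},q\iota\}$. ∎

### C.3 Proof of Theorem 5.6

**The good event.** At a step $h$ that is not last in its block, define for each $w'\in\mathcal W$ the noise
$$\eta^i=V_{w'}(s_{h+1}^i)-\mathbb P_hV_{w'}(s_h^i,a_h^i).$$
At the last step $h$ of a block, the Bellman equations give
$$\sum_{t\ge h}r_t^i=Q_h^*(s_h^i,a_h^i)-\sum_{t>h}\Delta_t(s_t^i,a_t^i)+\eta^i,\tag{C.2}$$
where now $\eta^i=\sum_{t\ge h}\big(V_{t+1}^*(s_{t+1}^i)-\mathbb P_tV_{t+1}^*(s_t^i,a_t^i)\big)$. Both kinds of noise satisfy Lemma E.4 with $\upsilon=2H^3$. So with probability at least $1-\delta/6$, for all $k,h,w'$ and $g=g_{w,u}$,
$$\Big|\sum_{i<k}g(\phi_h^i)\eta^i\Big|\le\xi\sum_{i<k}|g(\phi_h^i)|+\beta.\tag{C.3}$$

Suppose the algorithm commits to $f$ with witness $f'$. For each step $t$ from the commitment to the second-to-last step of the block, put
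$$\chi=\mathbb P_t(V_{f_{t+1}}-V_{f_{t+1}'})(s_t,a_t)-(V_{f_{t+1}}-V_{f_{t+1}'})(s_{t+1}).$$
Apply Lemma E.4 with $\upsilon=8H^2$. With probability at least $1-\delta/6$, in every block and at all times, the sum of these terms is at most $4\beta$ plus $\xi$ times their number.

On these two events we prove, by downward induction on $j$, that *the gaps of all actions ever played in block $j$ sum to at most $\beta_{j-1}-\beta_j$*. By the induction hypothesis, the gaps in later blocks sum to at most $\beta_j-\beta$.

**The true parameters fit.** At a step that is not last, $|\mathbb B_hV_{w_{h+1}^*}-Q_{w_h^*}|\le2\xi$, so (C.3) gives (4.2) for $w_h^*$. At the last step, use (C.2), (C.3) and the bound on later gaps. Thus $(w_h^*)\in\mathcal F_j$ in every episode.

An action chosen without commitment consequently satisfies $Q_h^*\ge V_h^*-\Delta/2-2\xi$, so it is optimal.

**Every member of $\mathcal F_j$ has small residuals.** Let $f\in\mathcal F_j$. At the last step put $(u,\beta')=(w_t^*,\beta_j)$. At the other steps put $(u,\beta')=(u_t[V_{f_{t+1}}],\beta)$. With $g=g_{f_t,u}$, the same estimates show that the targets for $f_t$ satisfy
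$$\sum_{i<k}g(\phi_t^i)\big(y^i-\langle u,\phi_t^i\rangle\big)\le2\xi\sum_{i<k}|g(\phi_t^i)|+\beta'.$$
Adding (4.2) shows that the *residual* $f_t-u$ satisfies (C.1) on the features $\phi_t^i$. Condition (C.1) is convex and symmetric. It therefore also holds for half the difference of the residuals of $f$ and $f'$, which we call $v_t$. Moreover, $\|v_t\|\le6H\sqrt d$ and $|\langle v_t,\phi\rangle|\le6H$.

**Counting commitments.** Let $D_t=Q_{f_t}-Q_{f_t'}$. At the step of commitment, $D_t>\Delta/2$. At the last step, $D_t=2\langle v_t,\phi\rangle$. At the other steps,
$$D_t\le2\langle v_t,\phi\rangle+2\xi+\mathbb P_t(V_{f_{t+1}}-V_{f_{t+1}'}),$$
and $V_{f_{t+1}}-V_{f_{t+1}'}\le D_{t+1}$ at the action played next. Telescoping and summing over the first $n$ commitments in the block gives
$$n\Delta/2\le2\sum|\langle v_t,\phi_t\rangle|+3T\xi n+4\beta.$$
Apply Lemma C.1 with $q=1$ at the last step and $q=p$ at the others:
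$$\sum|\langle v_t,\phi_t\rangle|\le6\xi(A_1+TA_p)n+\frac{18H}\xi\big(\beta_jA_1^2+T\beta A_p^{2p}\big).$$
After substitution, the terms proportional to $n$ total at most $0.15\Delta n$. Since $\beta A_p^{2p}\le\beta_j$, we obtain $n\le230H^2A_1^2\beta_j/(\Delta\xi)$. Each commitment contributes at most $H^2$ to the sum of gaps. That sum is therefore at most $(\Pi-1)\beta_j=\beta_{j-1}-\beta_j$, which completes the induction.

The gaps over all blocks sum to at most
$$\beta_0=\beta A_p^{2p}\Pi^M\le(dH/\Delta)^{C\bar\kappa^{2/3}}\ln(2/\delta).$$
Lemma E.5, applied with $\delta/3$, finishes the proof. ∎

## D Proof of the Corollaries

**Proof of Corollary 5.2.** Take $m=M=\lceil\ln d\rceil^2$ and $b=\lceil\ln H/\ln\ln d\rceil$ in Theorem 5.1. Then $\binom mb\ge(\ln d)^b\ge H$. For large $d$ we have $\ln N\le M$ and $400m^2\ln N\le\ln^7d$, so
$$8H(400m^2\ln N)^{b+1}\le8H^8\ln^{14}d\le d.$$
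Finally, $mM\sqrt{\ln N}=O(\ln^5d)$. Part (a) gives $R^*\ge\Delta K_0$. ∎

**Proof of Corollary 5.7.** For the lower bound, take
$$m=b=\lceil\log_2H\rceil,\qquad M=\lfloor c\min\{\ln J,(\kappa/\ln H)^{2/3}\}\rfloor.$$
If $M\le300m$, the claimed bound is nonpositive for large $C$. Otherwise, for small $c$, we have $\ln N\le2M$, $N+1\le J$ and $300m\le4M\le H$. The condition on $\kappa$ in Theorem 5.1 holds by the choice of $M$, and the condition on $d$ follows from $\ln d\ge C\ln^2H$. Hence $R^*\ge\Delta\lfloor2^M/8\rfloor$.

The upper bound in terms of $\kappa$ is Theorem 5.6. For the bound in terms of $J$, apply Theorem 5.4 with the least even $p\ge\ln(96Jd^2H^3)$. Then $\alpha\le e$ and $\iota=O(\Lambda)$, and the condition on $\zeta$ holds because $d\ge H^2$. ∎

## E Auxiliary Lemmas

**Lemma E.1.** For $N\ge2$, there are $N^2$ unit vectors in $\mathbb R^{\lceil d/2\rceil}$ whose pairwise inner products are at most $4\sqrt{\ln N/d}$ in absolute value.

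*Proof.* Take normalized random sign vectors. By Hoeffding's inequality, each pair fails with probability at most $2N^{-4}$. There are fewer than $N^4/2$ pairs. ∎

**Lemma E.2** (Abbasi-Yadkori et al., 2011, Lemma 11). If $\|x_k\|\le1$, $\lambda\ge1$ and $U_k=\lambda I+\sum_{i<k}x_ix_i^\top$, then $\sum_{k\le n}\|x_k\|_{U_k^{-1}}^2\le2d\ln(1+n/(d\lambda))$.

**Lemma E.3** (Pinelis, 1994, Theorem 3.5). Let $(S_k)$ be a martingale in a Hilbert space with $S_0=0$ and increments of norm at most $R$. Then $\Pr[\max_{k\le n}\|S_k\|\ge t]\le2\exp(-t^2/(2nR^2))$.

**Lemma E.4.** Let $(\eta_i)$ be adapted, with $\mathbb E[e^{x\eta_i}\mid\text{past}]\le e^{\upsilon x^2}$ for all real $x$. Let $g_i\in\{-1,0,1\}$ be predictable and let $\xi>0$. With probability at least $1-\delta$, for all $k$,
$$\sum_{i\le k}g_i\eta_i\le\xi\sum_{i\le k}|g_i|+(\upsilon/\xi)\ln(1/\delta).$$
A centered variable in an interval of length $R$ satisfies the hypothesis with $\upsilon=R^2/8$.

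*Proof.* Apply Ville's inequality to the supermartingale $\exp\big((\xi/\upsilon)\sum_{i\le k}(g_i\eta_i-\xi|g_i|)\big)$. The last statement is Hoeffding's lemma. ∎

**Lemma E.5.** For any learner, with probability at least $1-\delta$, for all $K$,
$$\mathrm{Regret}(K)\le2\sum_{k\le K}\sum_h\Delta_h(s_h^k,a_h^k)+2H^2\ln(1/\delta).$$

*Proof.* Similar conversions appear in He et al. (2021) and Zhang et al. (2024). Let $X_k=H^{-2}\sum_h\Delta_h(s_h^k,a_h^k)\in[0,1]$, and let $\bar X_k$ be its expectation given the past, $\pi^k$ and $s_1^k$. Telescoping the Bellman equations shows that episode $k$ has regret $H^2\bar X_k$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{k\le K}(\bar X_k/2-X_k)\big)$ is a supermartingale. Ville's inequality gives the claim. ∎
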